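# A short proof of the limit theorem for p-value based threshold estimation in fixed design regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallik, Banerjee and Sen (2013) found the rate of convergence and the limit law of a p-value based estimator of the point at which a regression function leaves its baseline. We give a short, self-contained proof of their main results. The setting is theirs: an equispaced design, i.i.d. errors with finite variance, a cusp of order $k$ at the threshold, and a continuous, symmetric, unimodal kernel with compact support. One second moment bound for integrals of bounded processes gives both the rate and the growth of the limiting criterion. For bandwidths $h_0n^{-1/(2k+1)}$, the limit law then follows from Donsker's theorem. The Hölder conditions and the error density assumed in the original are not needed. Nor is uniqueness of the limiting minimizer assumed: we verify it directly, by a variant of an argument of Cox (2020).

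**AMS subject classifications:** Primary 62G20; secondary 60F17, 62G08.

**Keywords and phrases:** Argmin, baseline value, cusp, invariance principle, threshold estimation.

## 1. Introduction

Suppose that responses follow the model $Y=\mu(x)+\epsilon$, where the continuous function $\mu$ equals a constant $\tau$ on $[0,d_0]$ and exceeds $\tau$ on $(d_0,1]$. The parameter of interest is the threshold $d_0\in(0,1)$.

Mallik et al. (2011) proposed to test $\mu(x)=\tau$ at each design point and to fit a step function to the p-values. The large sample theory is due to Mallik, Banerjee and Sen (2013), henceforth MBS. Their main results, Theorems 1–4, concern an equispaced design with i.i.d. errors and a cusp of order $k$ at $d_0$. They give a rate of convergence and, at the optimal bandwidth, a limit for the localized criterion, a conservative confidence interval, and a limit law for the estimator. The last of these assumes that the limiting criterion has a unique minimizer.

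Cox (2020) later treated that uniqueness question as an application of a general genericity lemma. Hušková, Neumeyer and Selk (2026) study other estimators of the same threshold. We know of no other proof of the rate or of the limit law for the p-value estimator.

This paper proves all four theorems of MBS, under weaker assumptions, from two observations.

1. The rescaled criterion is the integral of a *bounded* process with a finite range of dependence. Outside a set of bounded measure, the mean of this process is bounded away from zero and has the sign of its argument. One application of Markov's inequality shows that such an integral grows linearly in both directions. This applies to the finite sample criterion and to its limit alike.
2. Near $d_0$, the rescaled kernel estimator is a *fixed* continuous linear function of the partial sums of the responses. Its weak convergence is therefore inherited from Donsker's theorem.

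The only limit theorems we quote are Lindeberg's theorem, Donsker's theorem and Skorokhod's representation. They are stated in the Appendix.

The paper proceeds as follows. Section 2 describes the estimator and the assumptions, and compares the argument with earlier ones. Section 3 contains the main results. Section 4 allows the baseline and the variance to be estimated, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. The method

We observe
$$Y_i=\mu(i/n)+\epsilon_i,\qquad 1\le i\le n.$$
Let $K$ be a kernel and $h=h_n$ a bandwidth, and write $N=nh$. The kernel estimator of $\mu$ is
$$\hat\mu(x)=\frac1N\sum_{l=1}^nY_l\,K\Big(\frac{x-l/n}{h}\Big).$$
As in MBS, a known baseline is subtracted from the responses, so $\tau=0$ until Section 4. Fix $\gamma\in(1/2,1)$ and let $\Phi$ be the standard normal distribution function. The estimator $\hat d_n$ is the smallest minimizer over $[0,1]$ of
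$$\mathbb M_n(d)=\frac1n\sum_{i=1}^n\Big[\Phi\big(\sqrt N\,\hat\mu(i/n)\big)-\gamma\Big]1(i/n\le d).\tag{2.1}$$
This is Method 2 of MBS.

### 2.1. Basic assumptions

The following hold throughout.

1. The function $\mu$ is continuous, $\mu=\tau$ on $[0,d_0]$, and $\mu>\tau$ on $(d_0,1]$, where $0<d_0<1$. For some $k>0$ and $\beta\in(0,\infty)$, we have $\{\mu(d_0+x)-\tau\}/x^k\to\beta$ as $x\downarrow0$.
2. The errors are i.i.d., with a fixed law of mean $0$ and variance $\sigma^2\in(0,\infty)$.
3. The kernel $K$ is a continuous symmetric probability density, non-increasing in $|u|$, and $K(u)=0$ for $|u|\ge L$.
4. The bandwidth satisfies $h\to0$ and $N\to\infty$.

The assumptions of MBS imply these, with $\beta=\mu^{(k)}(d_0+)/k!$ by Taylor's theorem.

We record two consequences. The ratio in Assumption 1 extends to a positive continuous function on $[0,1-d_0]$, so for some $\beta_0>0$,
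$$\mu(d_0+x)-\tau\ge\beta_0x^k,\qquad 0\le x\le1-d_0.\tag{2.2}$$
Comparing a monotone sum with its integral gives
$$\kappa_n:=\frac1N\sum_{j\in\mathbb Z}K(j/N)=1+O(1/N).\tag{2.3}$$
We also write $\sigma_K^2=\sigma^2\int K^2$.

**Comparison with existing approaches.** To obtain the rate, MBS start from a consistency argument and locate the minimizer of $E\mathbb M_n$. They build a distance adapted to that minimizer, bound a modulus of continuity by blocking and Doob's inequality, and apply a general rate theorem of van der Vaart and Wellner (1996). To show that the limiting criterion diverges, they use an ergodic theorem and Borell's inequality. Lemma 1 below, with a check of its two hypotheses, replaces all of this. Lemma 2 needs no separate arguments for tightness, finite dimensional convergence or path continuity. The theorem of Ferger (2004) on non-unique minimizers is not needed either.

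The individual devices are not new.

- The use of finite range dependence, the passage from the sum (2.1) to an integral, and the reason why the limit law has no atoms are all in MBS.
- Localizing a change-point estimator by a maximal inequality is standard; see Bai (1994). The proof of Lemma 1 adapts the method of Davenport, Erdős and LeVeque (1963) for strong laws of bounded variables; see also Lyons (1988).
- Integration by parts in a kernel estimator is familiar from Bickel and Rosenblatt (1973). We use it in the form of Khinchin's representation of a unimodal density as a mixture of uniform densities.
- The idea of proving uniqueness for this process by varying one Gaussian coordinate is due to Cox (2020). For Gaussian criteria, see Kim and Pollard (1990). Theorem 3 in the arXiv version of Cox's paper assumes a covariance that is strictly positive everywhere, whereas ours vanishes at lags of $2L$ or more. We therefore give a direct proof that needs only non-negativity, using a monotone comparison of minimizers in the manner of Topkis (1978).

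## 3. Main results

### 3.1. Rate of convergence

We begin with the bound on which the argument rests. As usual, $\int_0^t=-\int_t^0$ for $t<0$.

**Lemma 1.** *Let $g$ be a jointly measurable process on $\mathbb R$ with $|g|\le1$, and let $G(t)=\int_0^tg(y)\,dy$. Suppose that, for some $R,A>0$ and $c\in(0,1]$,*

*(i) $g(y)$ and $g(y')$ are independent whenever $|y-y'|>R$;*

*(ii) $\operatorname{sgn}(y)\,Eg(y)\ge c$ outside a set of Lebesgue measure at most $A$.*

*Then there is a constant $C$, depending only on $R$, $A$ and $c$, such that for all $T>0$,*
$$P\big[G(t)\le c|t|/4\ \text{ for some }|t|\ge T\big]\le C/T.\tag{3.1}$$

*Proof.* The process $-g(-y)$ satisfies the same hypotheses, so it suffices to treat $t>0$. By taking $C\ge8A/c$, we may assume $T\ge8A/c$. Then (ii) gives
$$EG(t)\ge ct-2A\ge3ct/4,\qquad t\ge T.$$
The process $H=G-EG$ is $2$-Lipschitz, and (i) gives $EH(u)^2\le2Ru$ for $u>0$. Hence
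$$J=\int_T^\infty\frac{H(u)^2}{u^3}\,du\qquad\text{satisfies}\qquad EJ\le\frac{2R}{T}.$$
Suppose that $G(t)\le ct/4$ for some $t\ge T$. Then $H(t)\le-ct/2$. It follows that $H\le-ct/4$ on $[t,t+ct/8]\subset[T,2t]$, and so
$$J\ge\frac{ct}{8}\cdot\frac{(ct/4)^2}{(2t)^3}=2^{-10}c^3.$$
By Markov's inequality, this has probability at most $2^{11}R/(c^3T)$. ∎

To apply the lemma, we write the criterion as an integral. Call $r=r_n$ a *scale* if
$$r\to0,\qquad r\ge h,\qquad\liminf_{n\to\infty}Nr^{2k}>0.$$
One scale is $1/\nu_n$, where $\nu_n=\min(h^{-1},N^{1/(2k)})$. If $h=h_0n^{-1/(2k+1)}$, then $h$ is itself a scale.

Given a scale, let $x_n(y)=\lceil n(d_0+ry)\rceil/n$, and define
$$g_n(y)=\begin{cases}\Phi\big(\sqrt N\,\hat\mu(x_n(y))\big)-\gamma,&0<d_0+ry\le1,\\ \operatorname{sgn}(y),&\text{otherwise,}\end{cases}\qquad G_n(t)=\int_0^tg_n(y)\,dy.$$
Let $\overline{\mathbb M}_n$ interpolate $\mathbb M_n$ linearly between the points $0,1/n,\dots,1$. Then
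$$G_n(t)=r^{-1}\big[\overline{\mathbb M}_n(d_0+rt)-\overline{\mathbb M}_n(d_0)\big]\qquad\text{for }d_0+rt\in[0,1],\tag{3.2}$$
and $G_n$ increases with $|t|$ beyond this range. Since $\hat d_n$ is one of the interpolation points, it also minimizes $\overline{\mathbb M}_n$. Therefore
$$\hat t_n=(\hat d_n-d_0)/r\ \text{ minimizes }G_n\text{ over }\mathbb R,\qquad\text{and}\qquad G_n(\hat t_n)\le G_n(0)=0.\tag{3.3}$$

**Theorem 1.** *Under Assumptions 1–4, for every scale $r$ there are positive constants $c$, $C$ and $n_0$ such that $G_n$ satisfies (3.1) for all $n\ge n_0$. Consequently,*
$$P\big[|\hat d_n-d_0|\ge Tr\big]\le C/T\qquad\text{for all }T>0\text{ and }n\ge n_0.$$
*In particular, $\nu_n(\hat d_n-d_0)=O_p(1)$.*

The proof, in Section A.1, checks hypotheses (i) and (ii). The bandwidth $h=h_0n^{-1/(2k+1)}$ gives the rate $n^{-1/(2k+1)}$.

### 3.2. Asymptotic distribution

In this subsection $h=h_0n^{-1/(2k+1)}$ with $h_0>0$, and $r=h$. Put $a=\beta h_0^{k+1/2}$ and
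$$W_n(t)=\sqrt N\,\hat\mu(d_0+th).$$

**Lemma 2.** *There is a Gaussian process $W$ on $\mathbb R$ with continuous paths such that*
$$m(t):=EW(t)=a\int_{-\infty}^t(t-v)^kK(v)\,dv,\qquad \operatorname{Cov}(W(t_1),W(t_2))=\sigma^2\int K(t_1+u)K(t_2+u)\,du.$$
*The samples and $W$ can be constructed on one probability space so that, almost surely, $W_n\to W$ uniformly on compact sets.*

The proof is in Section A.2. We work on this space from now on, which leaves the law of each sample unchanged. Define
$$Z_n(t)=h^{-1}\big[\mathbb M_n(d_0+th)-\mathbb M_n(d_0)\big],\qquad Z(t)=\int_0^t\big[\Phi(W(y))-\gamma\big]\,dy.$$

**Theorem 2.** *Under Assumptions 1–3, with $h=h_0n^{-1/(2k+1)}$, the process $Z_n$ converges weakly to $Z$ in the topology of uniform convergence on compact sets. On the space of Lemma 2, both $Z_n$ and $G_n$ converge to $Z$ in this topology almost surely.*

*Proof.* Fix a compact set and let $n$ be large. For $y$ in this set, $g_n(y)=\Phi(W_n(y'))-\gamma$ with $y\le y'<y+1/N$. By Lemma 2 and the continuity of $W$, we have $g_n\to\Phi(W)-\gamma$ uniformly on compact sets. Integration gives $G_n\to Z$ in the same sense. Finally, $|\mathbb M_n-\overline{\mathbb M}_n|\le1/n$, so (3.2) gives $|Z_n-G_n|\le2/N$ on the fixed set. ∎

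**Theorem 3.** *Under the assumptions of Theorem 2, almost surely, $Z(t)\to\infty$ as $|t|\to\infty$ and $Z$ has a unique minimizer $\xi$. The distribution function of $\xi$ is continuous.*

The proof is in Section A.3. We can now identify the limit law of the estimator.

**Theorem 4.** *Under the assumptions of Theorem 2,*
$$h^{-1}(\hat d_n-d_0)\xrightarrow{d}\xi.$$
*If $\xi_p$ denotes a $p$th quantile of $\xi$, then for $0<\alpha<1$,*
$$P\big[\xi_{\alpha/2}<h^{-1}(\hat d_n-d_0)<\xi_{1-\alpha/2}\big]\to1-\alpha.$$

*Proof.* Fix $\delta,T>0$. By Theorem 3 and the continuity of $Z$,
$$\Delta=\inf_{|t-\xi|\ge\delta}Z(t)-Z(\xi)>0\quad\text{almost surely}.$$
Suppose that $|\hat t_n|\le T$ and $|\hat t_n-\xi|\ge\delta$. Since $G_n(\hat t_n)\le G_n(\xi)$ by (3.3),
$$\Delta\le Z(\hat t_n)-Z(\xi)\le2\sup_{|t|\le\max(T,|\xi|)}|G_n(t)-Z(t)|.$$
By Theorem 2, the probability of this tends to zero. Theorem 1 then gives $\limsup_nP[|\hat t_n-\xi|\ge\delta]\le C/T$. As $T$ is arbitrary, $\hat t_n\to\xi$ in probability. The second assertion follows because $\xi$ has no atoms. ∎

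Theorems 1 and 2 contain the theorems with the same numbers in MBS. Since the smallest and largest minimizers of $Z$ coincide, Theorems 3 and 4 contain their Theorems 3 and 4.

## 4. The case of an unknown τ

Now let $\tau$ be arbitrary, and compute $\hat\mu$ from the uncentered responses. Let $\hat\tau$ and $\hat\sigma>0$ be functions of the sample, and put
$$\hat\Sigma_n^2(x)=\frac{\hat\sigma^2}{N}\sum_{l=1}^nK^2\Big(\frac{x-l/n}{h}\Big).$$
Let $W$ be the process of Lemma 2 for the responses $Y_l-\tau$.

**Proposition 1.** *Suppose that Assumptions 1–4 hold and that $\sqrt N(\hat\tau-\tau)\to0$ in probability.*

*(a) Replace the argument of $\Phi$ in (2.1) by $\sqrt N(\hat\mu(i/n)-\hat\tau)$. The resulting estimator satisfies $\nu_n(\hat d_n-d_0)=O_p(1)$. If $h=h_0n^{-1/(2k+1)}$, it also satisfies the conclusions of Theorem 4.*

*(b) Suppose also that $\hat\sigma\to\sigma$ in probability, and divide the argument in (a) by $\hat\Sigma_n(i/n)$. The same conclusions hold, with $W/\sigma_K$ in place of $W$ in the definition of $Z$.*

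This includes Propositions 1 and 3 of MBS, which assume $\sqrt n$-consistent estimators. The proof is in Section A.4.

## 5. Conclusion

**Role of the assumptions.** The p-values are bounded whatever the law of the errors, so the criterion is Lipschitz after interpolation. This is why a variance bound at fixed points controls the whole path. The cusp condition is used only through the lower bound (2.2) and through the drift of $W$.

**Scope.** MBS also outline extensions to random designs, heteroscedastic errors and short-range dependent errors. These are not treated here. The quantiles in Theorem 4 depend on $k$, $\beta$ and $\sigma$, and we have not studied the effect of estimating them.

## Appendix A

We use three classical facts. In the first two, the $\epsilon_j$ are i.i.d. as in Assumption 2.

**(F1) Lindeberg's theorem for weighted sums.** If finite arrays of weights satisfy $\max_j|w_{nj}|\to0$ and $\sum_jw_{nj}^2\to v$, then $\sum_jw_{nj}\epsilon_j$ converges in law to a centered normal variable with variance $v\sigma^2$.

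**(F2) Donsker's theorem** (Billingsley, 1999, Sections 14 and 16). As $N\to\infty$, the process $N^{-1/2}\sum_{1\le j\le Nu}\epsilon_j$, $u\ge0$, converges weakly in $D[0,\infty)$ to $\sigma$ times a standard Brownian motion.

**(F3) Skorokhod's representation** (Billingsley, 1999, Theorem 6.7). Weakly convergent laws on a separable metric space are the laws of an almost surely convergent sequence of random elements. In a Skorokhod space, convergence to a continuous function is uniform on compact sets.

### A.1. Proof of Theorem 1

Take $n$ so large that $N\ge1$, and put $L_1=L+1$. Since $|x_n(y)-d_0-ry|<1/n\le h\le r$, the variable $g_n(y)$ involves only responses whose design points lie in
$$I(y)=\big(d_0+r(y-L_1),\ d_0+r(y+L_1)\big).$$
Thus hypothesis (i) of Lemma 1 holds with $R=2L_1$.

We turn to (ii). If $d_0+ry\notin(0,1]$, then $\operatorname{sgn}(y)g_n(y)=1$. All other $y$, apart from a set of measure at most $2L_1$, satisfy $I(y)\subset[0,1]$. Call these $y$ *interior*. For interior $y$ the kernel window is not truncated, so
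$$\sqrt N\,\hat\mu(x_n(y))\overset d=b_n(y)+\zeta_n,$$
where
$$b_n(y)=\sqrt N\,E\hat\mu(x_n(y)),\qquad\zeta_n=N^{-1/2}\sum_{j\in\mathbb Z}K(j/N)\epsilon_j.$$
The law of $\zeta_n$ does not depend on $y$. By (F1), it converges to that of a centered normal variable $\zeta$ with variance $\sigma_K^2$.

The function $\psi(b)=E\Phi(b+\zeta)$ is increasing, with $\psi(0)=1/2$ and $\psi(\infty)=1$. Choose $b$ with $\psi(b)>\gamma$, and let $c=\frac12\min\{\gamma-\frac12,\ \psi(b)-\gamma\}$. For all large $n$,
$$E\Phi(\zeta_n)-\gamma\le-c,\qquad E\Phi(b+\zeta_n)-\gamma\ge c.\tag{A.1}$$

If $y\le-L_1$ is interior, then $\mu=0$ on $I(y)$. Hence $b_n(y)=0$, and (A.1) gives $Eg_n(y)\le-c$.

If $y\ge L_1$ is interior, then (2.2) gives
$$b_n(y)\ge\beta_0\,\kappa_n\sqrt N\,r^k(y-L_1)^k.$$
By (2.3) and the definition of a scale, there is a fixed $y_0>L_1$ such that the right side is at least $b$ for all $y\ge y_0$ and all large $n$. For interior $y\ge y_0$, (A.1) therefore gives $Eg_n(y)\ge c$.

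Thus (ii) holds with $A=3L_1+y_0$ for all large $n$, and Lemma 1 gives (3.1) with constants that do not depend on $n$. By (3.3), the event $|\hat t_n|\ge T$ is contained in the event in (3.1). ∎

### A.2. Proof of Lemma 2

Let $\pi$ be the Stieltjes measure of $-K$ on $[0,L]$. It has no atoms, its mass is $K(0)$, and
$$K(v)=\int1(|v|\le w)\,\pi(dw).\tag{A.2}$$
For a locally bounded measurable function $f$, set
$$\mathcal Kf(t)=\int\big[f(t+w)-f(t-w)\big]\,\pi(dw).$$
The linear map $\mathcal K$ preserves continuity. It also preserves uniform convergence on compact sets, because $|\mathcal Kf(t)|\le2K(0)\sup_{|u-t|\le L}|f(u)|$.

Let $u_l=(l/n-d_0)/h$, a grid of mesh $1/N$, and define the partial sum process
$$S_n(u)=N^{-1/2}\sum_{l=1}^nY_l\big[1(u_l\le u)-1(u_l\le0)\big].$$
By (A.2), we have the exact identity
$$W_n(t)=N^{-1/2}\sum_{l=1}^nY_lK(t-u_l)=\mathcal KS_n(t).$$

Since $\sqrt Nh^k=h_0^{k+1/2}$, Assumption 1 gives $\sqrt N\mu(d_0+hu)\to au_+^k$ uniformly on compact sets, where $u_+=\max(u,0)$. The Riemann sums $ES_n(u)$ therefore converge to $au_+^{k+1}/(k+1)$ in the same sense.

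On a fixed compact set and for large $n$, the process $S_n-ES_n$ consists of two independent random walks, one on each side of the origin. Up to sign and a time shift of at most $1/N$, each is of the form in (F2). Hence $S_n$ converges weakly in $D(\mathbb R)$ to
$$S(u)=\sigma B(u)+\frac{a\,u_+^{k+1}}{k+1},$$
where $B$ is a two-sided standard Brownian motion.

By (F3), we may assume that $S_n\to S$ almost surely, uniformly on compact sets. The $n$th sample is recovered from the jumps of $S_n$, so it is defined on the new space too. Then $W_n=\mathcal KS_n$ converges almost surely, uniformly on compact sets, to the continuous Gaussian process $W:=\mathcal KS$.

It remains to compute the moments of $W$. The increment $S(t+w)-S(t-w)$ has mean $a\int1(|t-u|\le w)\,u_+^k\,du$. Two such increments have covariance
$$\sigma^2\int1(|t_1-u|\le w_1)\,1(|t_2-u|\le w_2)\,du.$$
Integrating against $\pi$ and using (A.2), we obtain the mean $a\int K(t-u)u_+^k\,du$ and the covariance $\sigma^2\int K(t_1-u)K(t_2-u)\,du$. A change of variable gives the stated formulas. ∎

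### A.3. Proof of Theorem 3

*Growth.* Apply Lemma 1 to $g=\Phi(W)-\gamma$. Hypothesis (i) holds with $R=2L$, since $W$ is Gaussian and its covariance vanishes at larger lags. With $\psi$ as in Section A.1, we have $Eg(y)=\psi(m(y))-\gamma$. Also $m(y)=0$ for $y\le-L$, and $m(y)\ge a(y-L)^k$ for $y\ge L$. So (ii) holds.

Letting $T\to\infty$ in (3.1) shows that, almost surely, $Z(t)>c|t|/4$ for all large $|t|$. In particular, $Z$ attains its minimum.

*Uniqueness.* For $q\in\mathbb R$, let $E_q$ be the event that $Z$ has a global minimizer in $(-\infty,q)$ and another in $(q,\infty)$. It is a Borel event in $W$, being the union over $j\ge1$ of the events
$$\min_{[q-j,\,q-1/j]}Z=\min_{[q+1/j,\,q+j]}Z=\inf_{\mathbb Q}Z.$$
Any two distinct minimizers are separated by a rational number, so it suffices to show that $P(E_q)=0$.

Let $\rho(y)=\operatorname{Cov}(W(y),W(q))/\sigma_K^2$. This function is continuous, $\rho(q)=1$, and $\rho\ge0$ because $K\ge0$. The process $V=W-W(q)\rho$ is uncorrelated with $W(q)$, hence independent of it. Fix a path of $V$, and for $z\in\mathbb R$ put
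$$Z^z(t)=\int_0^t\big[\Phi(V(y)+z\rho(y))-\gamma\big]\,dy,$$
so that $Z=Z^{W(q)}$.

Let $z<z'$. It is impossible for $Z^z$ to have a minimizer $t_-<q$ while $Z^{z'}$ has a minimizer $t_+>q$, since we would then have
$$0\le Z^z(t_+)-Z^z(t_-)<Z^{z'}(t_+)-Z^{z'}(t_-)\le0.$$
The strict inequality holds because $\rho\ge0$ on $[t_-,t_+]$ and $\rho>0$ near $q$.

Thus, given $V$, at most one value of $W(q)$ produces the event $E_q$. Since $W(q)$ has a density and is independent of $V$, Fubini's theorem gives $P(E_q)=0$.

*Continuity of the law.* The process $Z$ is continuously differentiable, so $\Phi(W(\xi))=\gamma$. For every $t$, therefore,
$$P[\xi=t]\le P[W(t)=\Phi^{-1}(\gamma)]=0.\qquad ∎$$

### A.4. Proof of Proposition 1

Put $s=1$ in case (a) and $s=\sigma_K$ in case (b). The responses $(Y_l-\tau)/s$ satisfy our assumptions with baseline zero, and their limit process in Lemma 2 is $W/s$. Fix a scale, and construct $g_n$ and $G_n$ from these responses. Construct $g_n^*$ and $G_n^*$ in the same way from the modified criterion. As in (3.3), the rescaled estimator $\hat t_n^*$ minimizes $G_n^*$.

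Let $s_n=1$ in case (a), and $s_n=\hat\sigma\{N^{-1}\sum_{j\in\mathbb Z}K^2(j/N)\}^{1/2}$ in case (b). If $y$ is interior and $g_n(y)=\Phi(z)-\gamma$, then $g_n^*(y)=\Phi(\lambda_nz-\delta_n)-\gamma$, where
$$\lambda_n=s/s_n,\qquad\delta_n=\sqrt N(\hat\tau-\tau\kappa_n)/s_n.$$
By the hypotheses and (2.3), $\lambda_n\to1$ and $\delta_n\to0$ in probability. Since $\Phi'(z)\le1$ and $|z|\Phi'(z)\le1$,
$$|g_n^*(y)-g_n(y)|\le|\delta_n|+|\log\lambda_n|\qquad\text{for all interior }y.$$

The other points at which $g_n^*$ and $g_n$ can differ form a set of measure at most $2L_1$. There the difference is at most $1$, and the distance of this set from the origin tends to infinity. Hence
$$\sup_{t\ne0}\frac{|G_n^*(t)-G_n(t)|}{|t|}\to0\quad\text{in probability}.\tag{A.3}$$
Since $G_n^*(\hat t_n^*)\le0$, Theorem 1 and (A.3) give $\limsup_nP[|\hat t_n^*|\ge T]\le C/T$. Taking $r=1/\nu_n$ proves the rate.

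Now let $r=h=h_0n^{-1/(2k+1)}$. By Theorem 2 and (A.3), $G_n^*$ converges in probability, uniformly on compact sets, to the process $Z$ formed from $W/s$. Theorem 3 applies to this process. The proof of Theorem 4 uses only these facts, so it applies to $G_n^*$ and $\hat t_n^*$. ∎
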